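# Block Verification Can Hide a Watermark: A Tight Factor-N Loss for Detectors That Do Not Know the Drafter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how much watermark evidence survives speculative decoding in the worst case when the detector knows the target model but not the drafter. Our impossibility result covers every distortion-free scheme that drafts at most $N$ tokens from the drafter's support and commits its output after each target pass. We construct a family of models on which any such scheme that is as fast as block verification gets, on average, at most $1/(N-1)$ nats of evidence per nat of entropy removed. This holds for every key design and watermark strength. On the same family, token-level verification turns all of the entropy into evidence, with 12.5% more target passes. As $N$ grows, alternating between the two is an optimal trade-off. The order $1/N$ is tight. Given an ideal pseudo-random function of the whole prefix, an extension of TextSeal2's residual race obtains a fraction $\Omega(1/N)$ of the entropy on every pair of models, and a token-level version obtains $\Omega(1)$. The constants in these two guarantees are very small.

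## 1 Introduction

A distortion-free watermark pays for detection with entropy. The key makes some of the model's random choices, and the detector checks those choices against the key. Deployed models also use speculative decoding, where a small drafter makes many of the choices before the target model sees them.

TextSeal2 (Sander et al., 2026b) combines the two. Its residual race preserves the target's distribution and the acceptance of block verification (Sun et al., 2025), and loses only 2–4 percentage points of detection in experiments. Its authors also prove that a nat of entropy removed gives at most a nat of evidence. Without speculation, their sampler comes close to this bound. We ask whether some better scheme could always come close to it at the speed of block verification.

No scheme can, unless the detector knows the drafter. Block verification gains speed by letting later drafts decide whether an earlier one is kept. A random choice of the target can then be settled by a lucky guess of the drafter, up to $N-1$ positions later, where the target itself is certain. The detector sees where the target hesitated, but it cannot see where the drafter guessed.

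We make three contributions (Table 1):

- **A factor-$N$ loss for every scheme** (Section 3.2). On one family of models, keeping the speed of block verification limits the evidence to a fraction $1/(N-1)$ of the entropy removed. We also find the whole speed–evidence curve of this family as $N\to\infty$.
- **A guarantee for the residual race** (Section 3.3). At full strength, spreading each detection weight over the next $N$ tokens gives an explicit bound on every pair of models, with no change to the sampler.
- **A matching bound** (Section 3.4). A second keyed signal, for rare tokens, gives a fraction $\Omega(1/N)$ of the entropy on every pair. With token-level verification, the fraction does not depend on $N$.

**Table 1.** Best achievable ratio of evidence to entropy, in the model of Section 3.1. In the first two rows, the detector can replay a deterministic sampler. The last two rows are Theorems 1 and 2, where $c_\star>0$ is an absolute constant.

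| Speed required | Detector knows | Worst case | On our family |
|---|---|---|---|
| None | target | $1$ | $1$ |
| Block verification | target and drafter | $1$ | $1$ |
| Token-level verification | target | $\ge c_\star$ | $1$ |
| **Block verification** | **target** | $\Theta(1/N)$ | $\le 1/(N-1)$ |

## 2 Background & Related work

**Exponential races.** The Gumbel-max watermark (Aaronson and Kirchner, 2023) gives each token $v$ a keyed *lane length* $E_v\sim\mathrm{Exp}(1)$ and emits $\arg\min_v E_v/p_v$. The winner has law $p$. The winning time $\tau$ and the losers' leftovers $E_v-\tau p_v$ are i.i.d. $\mathrm{Exp}(1)$ and independent of the winner. Sander et al. (2026b, Lemma 1) prove this and credit it to AutoMark.

**Speculative decoding.** In each round, the drafter samples $d_1,\dots,d_N$ from laws $q_1,\dots,q_N$, and one target pass returns $p_1,\dots,p_{N+1}$. The round keeps $d_{<I}$ and adds a token $y$. This token is a *replacement* if $I\le N$ and a *bonus* otherwise. Token-level verification (Leviathan et al., 2023; Chen et al., 2023) keeps each successive draft with probability $\min(1,p_{i,d_i}/q_{i,d_i})$. It draws a replacement in proportion to $(p_i-q_i)_+$.

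Block verification sets $c_0=1$ and, for $i\le N$,

$$
c_i=\min\Big(1,\;c_{i-1}\frac{p_{i,d_i}}{q_{i,d_i}}\Big),\quad u_{i,v}=(c_{i-1}p_{i,v}-q_{i,v})_+,\quad z_i=\sum_v u_{i,v},\quad r_{i,v}=\frac{u_{i,v}}{z_i},\quad h_i=\frac{z_i}{z_i+1-c_{i-1}}.
$$

Here $h_i=1$ if its denominator vanishes, $h_{N+1}=c_N$ and $r_{N+1}=p_{N+1}$. Given the drafts, $(I,y)$ has law

$$
\pi_{i,v}=r_{i,v}\,h_i\prod_{j>i}(1-h_j).
$$

Sun et al. (2025, Theorem 1 and Lemma 3) prove that the text follows the target's law and that

$$
\mathbb P(I>i\mid d_{\le i})=c_i. \tag{1}
$$

**The residual race.** TextSeal2 draws $d_i$ by a keyed race with winning time $\tau_i$. It then draws $(I,y)$ by a race on the leftovers, with speeds $\pi$ and winning time $T$. Sander et al. (2026b, Proposition 1 and its proof) show that $(d,I,y)$ has the law of block verification. Given this triple, $\tau_1,\dots,\tau_N,T$ are i.i.d. $\mathrm{Exp}(1)$, and the emitted tokens have lane lengths

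$$
q_{i,d_i}\tau_i\quad(i<I),\qquad\qquad q_{I,y}\tau_I+\pi_{I,y}T. \tag{2}
$$

The term $q_{I,y}\tau_I$ is absent for a bonus token. A copula parameter $\rho$ mixes the keyed values with fresh noise, and $\rho=1$ means no noise.

**Entropy weighting.** Detectors improve when they weight tokens by the model's uncertainty (Lu et al., 2024; Sander et al., 2026a). TextSeal2's experiments compute these weights from the target. We allow the detector any use of the target.

**Known limits.** Hu and Huang (2024) prove that a prescribed watermarked distribution and optimal acceptance cannot both be kept on all pairs of models. They do not bound the size of the loss. He et al. (2026) make the acceptance coin pseudo-random, so that the key removes all the entropy at optimal token-level acceptance. They note that this need not give optimal detection. Liu et al. (2026) use couplings that do not depend on the drafter (Daliri et al., 2025) and regain speed with several drafts. They also observe that changing the drafter shifts the detection rate of schemes that preserve acceptance.

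Without speculation, Lattimore (2026) proves lower bounds for detectors that do not know the model, including when entropy occurs at rare, unknown positions. Our lower bound uses the same two ideas, averaging over random models and diluting the signal over hidden positions. In our setting the detector knows where all the entropy is, and the speed requirement creates the hidden positions.

## 3 The price of block verification

### 3.1 Schemes and detectors

The target $P$ and the drafter $Q$ are models on a finite vocabulary. Both emit a padding token $\bot$ after a fixed length $L$. A *scheme* holds a key $K$, of any form but independent of the models. It repeats the following round until it has $L$ tokens.

1. It chooses a draft of at most $N$ tokens that has positive probability under $Q$. It may use the key, private randomness, everything seen earlier, and the drafter's entire law for the continuation of the current text.
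2. One target pass reveals the next-token law of $P$ after each prefix of the draft.
3. It irrevocably appends a prefix of the draft and one more token.

The scheme is *distortion-free* if its text $X$ has law $P$, on average over the key and the private randomness. Write $H$ for the entropy of $P$, and $\Delta=H-H(X\mid K)$ for the entropy removed.

A *detector* is a function $e_P(K,X)\ge0$ whose mean is at most 1 when $X\sim P$ is independent of $K$. It may depend on $P$ and on the scheme, but not on $Q$. Flagging texts with $e_P\ge1/\alpha$ gives a false-positive rate of at most $\alpha$. The *evidence* is

$$
\mathrm{Ev}=\mathbb E\ln e_P(K,X)
$$

on watermarked text. Gibbs' inequality gives $\mathrm{Ev}\le\Delta\le H$.

Our positive results assume an *ideal PRF of the whole prefix*, meaning that distinct prefixes have independent keyed values. No round then reads a value used in an earlier round, because a replacement differs from the draft it replaces. The detectors we construct have mean at most 1 over keys for every fixed text.

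### 3.2 A family that hides the watermark

The text consists of $n$ sentences of $N+2$ tokens. Sentence $s$ has two parameters, a string $x^s\in\{0,1\}^N$ and an index $J_s\in\{1,\dots,N-1\}$. By an independent fair coin, the target writes this sentence as

$$
\mathtt a\;x^s_1\cdots x^s_N\;\#\qquad\text{or}\qquad \mathtt b\;0\cdots0\;\#.
$$

So $H=n\ln2$, and all the entropy lies in the first token of each sentence, which we call the *slot*. The drafter equals the target, with three exceptions:

- At the slot, it always proposes $\mathtt a$.
- At bit $J_s$ after $\mathtt a$, which we call the *fork*, it is uniform on $\{0,1\}$.
- At the bit after the fork, and at every $\#$, it proposes $\bot$.

After a prefix of target probability zero, both models emit $\bot$. A bar denotes the average over independent uniform choices of all $x^s$ and $J_s$.

**Theorem 1 (Block verification can hide the watermark).** *Let $N\ge2$, and let a scheme be distortion-free on every pair of the family. Its average expected number of rounds is $n(2+\vartheta/4)$ for some $\vartheta\ge0$, and the following hold.*

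*(i) Every detector satisfies*

$$
\overline{\mathrm{Ev}}\le\Big(\sqrt\vartheta+\frac1{\sqrt{N-1}}\Big)^2H.
$$

*(ii) If $\vartheta=0$, every detector satisfies $\overline{\mathrm{Ev}}\le\overline\Delta/(N-1)$.*

*(iii) Block verification has $\vartheta=0$, and token-level verification has $\vartheta=1$. For each $\vartheta\in[0,1]$, some scheme and detector have $\mathrm{Ev}=\vartheta H$ on every pair of the family.*

The proof is in Appendix A.2. To finish a sentence in two rounds, a scheme may emit $\mathtt a$ only when it has guessed the fork correctly. Both events have probability $1/2$, so they coincide. The key can control the guess, but the detector must average over the $N-1$ possible forks. That average is a normalised sum of martingale differences, so it is small.

**Remark 1 (TextSeal2 on this family).** By (2), every emitted token other than a fork has an $\mathrm{Exp}(1)$ lane length. Its score therefore has the null law, for every $\rho$. Entropy weighting gives its largest weight to the slots, which carry no signal, and its smallest to the forks, which carry all of it.

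### 3.3 Spreading the weights

Remark 1 suggests that an uncertain position should pass its weight to the next $N$ tokens. Let $p^{(t)}$ be the target's law at position $t$ of the padded text, and let $E_t$ be the lane length of $X_t$. With $\gamma$ Euler's constant, define

$$
g_t=-\ln E_t-\gamma,\qquad \kappa_t=1-\sum_v\big(p^{(t)}_v\big)^2,\qquad \mathcal C=\mathbb E\sum_t\kappa_t^2.
$$

Given weights $\omega_t\in[0,1]$ that depend on $X_{\le t}$, and $0\le\lambda\le1/4$, the *spread detector* is

$$
\ln e=\sum_t\big(\lambda w_tg_t-\lambda^2w_t^2\big),\qquad w_t=\max_{t-N\le t'\le t}\omega_{t'}. \tag{3}
$$

**Proposition 1 (A guarantee for the residual race).** *Assume an ideal PRF of the whole prefix and $\rho=1$. On every pair of models, the residual race with the detector (3), $\omega_t=\kappa_t$ and $\lambda=1/(4(N+1))$ has*

$$
\mathrm{Ev}\ge\frac{\mathcal C}{16(N+1)}.
$$

On our family $\mathcal C=n/4$, so TextSeal2's sampler already attains the order $1/N$ there. The proof (Appendix A.3) treats $\ln(1/c_i)$ as signal that the round still owes. The debt is paid before the round ends, at tokens whose weights are at least as large.

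### 3.4 Matching the bound on every pair

The quantity $\mathcal C$ can be far below $H$ when the entropy comes from rare tokens. Suppose the two models agree on a token of probability $1-\varepsilon$ but disagree on its alternative. The target's rare token then appears exactly when the drafter proposes its own rare token. The keyed value responsible belongs to a discarded draft, which the detector never sees.

We record such events in a second keyed value, the *alarm*. It is a uniform variable attached to a prefix of the text, and it decides by inverse-transform sampling when the drafter next leaves its greedy path. An unlikely departure then shows up as a small alarm value, even if the draft is discarded.

**Theorem 2 (The order $1/N$ is tight).** *Assume an ideal PRF of the whole prefix. There are an absolute constant $c_\star>0$ and two distortion-free schemes, each with a detector, such that for every $N\ge1$ and every pair of models:*

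*(i) the rounds of the first have the law of block verification, and $\mathrm{Ev}\ge c_\star H/(N+1)$;*

*(ii) the rounds of the second have the law of token-level verification, and $\mathrm{Ev}\ge c_\star H$.*

The main step shows that the rare tokens missed by both the race and the alarm carry a small share of $H$ (Appendix A.4). Appendix A.5 completes the proof. By Theorems 1 and 2, the best worst-case ratio $\mathrm{Ev}/H$ among schemes as fast as block verification lies between $c_\star/(N+1)$ and $1/(N-1)$.

## 4 Numbers for eight drafts

TextSeal2's main setting is $N=8$. On our family, block verification uses 2 target passes per sentence and gives at most $1/7$ bit of evidence per sentence. Token-level verification uses 2.25 passes and can give a full bit.

Fix a false-positive rate of $10^{-3}$. The token-level scheme detects every text of **10 sentences**, since $2^{-10}<10^{-3}$. At the speed of block verification, any test needs at least **60 sentences** to reach an average detection rate of 90%. To see this, set $e=900$ when the test flags the text and $e=0.1/0.999$ otherwise. This is a detector with $\overline{\mathrm{Ev}}\ge5.89$, so Theorem 1 gives $n\ln2/7\ge5.89$.

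## 5 Conclusion

The worst-case evidence of TextSeal2 cannot be raised above order $H/N$ while its speed is kept and the detector does not know the drafter. That order is attainable on every pair of models. The loss comes from the speed that block verification gains over token-level verification, whose worst case does not deteriorate with $N$.

**Limitations.** The family is synthetic and has one bit of entropy per $N+2$ tokens. We ran no experiments, and our results do not contradict the measurements of Sander et al. Theorem 1 does not cover drafts outside the drafter's support or schemes that postpone their output. The positive results bound expected log-evidence, impose no diversity budget, and assume whole-prefix keys rather than short windows. Our proof gives $c_\star$ of order $10^{-79}$, so Theorem 2 settles the dependence on $N$ but is not a practical guarantee.

## References

- S. Aaronson and H. Kirchner. Watermarking of large language models. Simons Institute talk, 2023.
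- J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. ISIT, 2025.
- W. He, X. Li, L. Shen, W. Su and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428, 2026.
- Z. Hu and H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. NeurIPS, 2024.
- T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- Y. Liu, S. Wan, Z. Gao and D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858, 2026.
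- Y. Lu et al. An entropy-based text watermarking detection method. ACL, 2024.
- T. Sander et al. TextSeal. 2026a.
- T. Sander, P. Fernandez et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026b.
- Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.

## Appendix A: Proofs

### A.1 Block verification

For $i\le N$, let $F_i=\prod_{j>i}(1-h_j)=\mathbb P(I\le i\mid d)$ and $D_i=\mathbb P(I\le i\mid d_{<i})$. Write $c=c_{i-1}$, and drop the index $i$ from $p,q,u,z,r$. By (1),

$$
D_i=1-\sum_v\min(q_v,cp_v)=z+1-c\ \ge\ \mathrm{TV}(p,q). \tag{4}
$$

Hence $\mathbb P(I=i\mid d_{<i})=z$, and

$$
\mathbb P(I>i,\,d_i=v\mid d_{<i})=\min(q_v,cp_v),\qquad \mathbb P(I=i,\,y=v\mid d_{<i})=u_v. \tag{5}
$$

These two probabilities sum to $cp_v$. So given $I\ge i$ and $d_{<i}$, the next emitted token has law $p$.

Since $z\le c$, we have $cD_i=cz+c(1-c)\ge z$. When $z>0$, this gives

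$$
\frac{\pi_{i,v}}c=\frac{u_vF_i}{cD_i}\le\min\Big(r_v,\ p_v\frac{F_i}{D_i}\Big). \tag{6}
$$

### A.2 The hard family

**Proof of Theorem 1.** Draw the parameters at random. Let $m=N-1$, let $x=(x^1,\dots,x^n)$, and let $A_s$ be the token in slot $s$.

*Step 1: counting rounds.* The drafter gives probability zero to $\mathtt b$, to the bit after the fork, and to $\#$. Each of these tokens must therefore end a round. So every sentence starts a new round and takes at least two.

No draft passes a $\#$, and the drafter's continuation turns into padding before it. Earlier rounds thus reveal nothing about $(x^s,J_s)$. At the start of sentence $s$, the drafter's continuation law reveals only $J_s$ and $x^s_{<J_s}$.

Let $Y_s$ be the bit that the first draft of the sentence places at the fork, with $Y_s=0$ if that draft is too short. Let $G_s=\mathbf 1\{Y_s=x^s_{J_s}\}$. Then $\mathbb P(G_s=1)=1/2$.

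If $A_s=\mathtt a$ and $G_s=0$, the first round cannot reach the bit after the fork, so the sentence takes at least three rounds. Let $\theta_s$ be the probability of this event. Since $\mathbb P(A_s=\mathtt a)=1/2$ as well,

$$
\frac1n\sum_s\theta_s\le\frac\vartheta4,\qquad \mathbb P\big(\mathbf 1\{A_s=\mathtt a\}\ne G_s\big)=2\theta_s. \tag{7}
$$

*Step 2: from evidence to bias.* For $b\in[-1,1]$, let $\Psi(b)$ be $\ln2$ minus the entropy of a coin with heads probability $(1+b)/2$. Then

$$
\Psi(b)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}\le b^2\ln2. \tag{8}
$$

Let $\mathcal G_s=\sigma(K,x,A_{<s})$ and $B_s=2\,\mathbb P(A_s=\mathtt a\mid\mathcal G_s)-1$. The target, and hence the detector, depends only on $x$. Given $x$, the text has law $P$. Gibbs' inequality and the chain rule give

$$
\overline{\mathrm{Ev}}\le H(X\mid x)-H(X\mid K,x)=\sum_s\mathbb E\,\Psi(B_s). \tag{9}
$$

*Step 3: the detector cannot predict a correct guess.* Fix $s$, and set

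$$
\xi_j=2x^s_j-1,\qquad \beta_j=\mathbb E[\,2Y_s-1\mid\mathcal G_s,\ J_s=j\,].
$$

The key, the private randomness and the parameters of earlier sentences determine $A_{<s}$. Together with $(J_s,x^s_{<J_s})$, they determine $Y_s$. They are independent of $J_s$ and $x^s,\dots,x^n$. Hence $\beta_j$ is measurable with respect to

$$
\mathcal G_{s,j}=\sigma(K,\ x^{<s},\ A_{<s},\ x^s_{<j}),
$$

while $\xi_j$ is a uniform sign independent of $\mathcal G_{s,j}$. Since $J_s$ is independent of $\mathcal G_s$,

$$
Z_s:=\mathbb E[\,2G_s-1\mid\mathcal G_s\,]=\frac1m\sum_{j=1}^m\xi_j\beta_j.
$$

The summands are martingale differences, so

$$
\mathbb EZ_s^2=\frac1{m^2}\sum_j\mathbb E\beta_j^2\le\frac1m. \tag{10}
$$

*Step 4: part (i).* By (7), $\mathbb E|B_s-Z_s|\le4\theta_s$. Also $B_s^2\le|B_s-Z_s|+|B_sZ_s|$, because $|B_s|\le1$. Let $v=(\frac1n\sum_s\mathbb EB_s^2)^{1/2}$. Cauchy–Schwarz and (10) give $v^2\le\vartheta+v/\sqrt m$, so $v\le\sqrt\vartheta+1/\sqrt m$. By (8) and (9), $\overline{\mathrm{Ev}}\le v^2H$.

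*Step 5: part (ii).* If $\vartheta=0$, then $\mathbf 1\{A_s=\mathtt a\}=G_s$ almost surely, so $B_s=Z_s$.

Consider the linear map $f\mapsto\frac1m\sum_j\xi_jf_j$ on complex sequences with $f_j$ measurable with respect to $\mathcal G_{s,j}$. Give these sequences the norms $\|f\|_a=(\frac1m\sum_j\mathbb E|f_j|^a)^{1/a}$, which are the $L^a$ norms of one probability space. The map has norm $m^{-1/2}$ on $L^2$, as in (10), and norm at most 1 on $L^\infty$.

By the Riesz–Thorin theorem (Bergh and Löfström, 1976, Theorem 1.1.1), a linear map with norms $M_2$ on $L^2$ and $M_\infty$ on $L^\infty$ has norm at most $M_2^{1/k}M_\infty^{1-1/k}$ on $L^{2k}$. Therefore $\mathbb EZ_s^{2k}\le m^{-2}\sum_j\mathbb E\beta_j^{2k}$ for every $k\ge1$. Summing the series (8) gives

$$
\mathbb E\,\Psi(B_s)\le\frac1m\cdot\frac1m\sum_j\mathbb E\,\Psi(\beta_j)=\frac{\ln2-H(A_s\mid\mathcal G_s,J_s)}m.
$$

The equality holds because $A_s$ has bias $\xi_j\beta_j$ given $\mathcal G_s$ and $J_s=j$. Conditioning on all of $J=(J_1,\dots,J_n)$ can only lower the entropy on the right. Summing over $s$ gives

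$$
\overline{\mathrm{Ev}}\le\frac{H-H(X\mid K,x,J)}m=\frac{\overline\Delta}m.
$$

*Step 6: part (iii).* Under block verification, $c_i=1/2$ from the slot until just before the fork. After the slot, $h_i=0$ up to and including the fork. A wrong guess sets $c_i=0$, and the round emits $\mathtt b$. A correct guess sets $c_i=1$, and the round ends with the bit after the fork. In both cases the next round ends with $\#$, so $\vartheta=0$.

Token-level verification decides the slot independently of the guess. It needs a third round with probability $1/4$, so $\vartheta=1$. Now let a key bit serve as its acceptance coin at the slot. The detector multiplies $e$ by 2 if the slot agrees with that bit, and by 0 otherwise. This factor has null mean 1 and gives evidence $\ln2$.

Finally, let the key select this rule for each sentence independently with probability $\vartheta$. Use unwatermarked block verification, with factor 1, for the other sentences. This scheme takes $n(2+\vartheta/4)$ rounds in expectation and has evidence $\vartheta H$. ∎

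**Remark 2 (Several draft paths).** Part (i) also holds if a round verifies $k$ paths, after replacing bits by symbols from an alphabet of size $2k$. Complete the symbols proposed at the fork to a set of size $k$, and let $G_s$ indicate that this set contains the right one. Then $Z_s$ is still an average of $m$ martingale differences bounded by 1, which is all that Step 4 uses. The value $\vartheta=0$ is attained by proposing a uniformly random $k$-set and emitting $\mathtt a$ exactly when $G_s=1$.

### A.3 Where the residual race puts its signal

Give an emitted token $v$ at position $i$ of a round the *credit* $b=\ln(1/\sigma)$, where

$$
\sigma=\begin{cases}p_{i,v}&\text{for a kept draft or a bonus token,}\\ \max\big(p_{i,v},\ \pi_{i,v}/c_{i-1}\big)&\text{for a replacement.}\end{cases}
$$

Credits are functions of $(d,I,y)$, and they are nonnegative by (6).

**Lemma 1 (Credits are paid within the round).** *Condition on everything before a round of the residual race with $\rho=1$, and sum over the tokens that it emits. For weights as in (3),*

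$$
\mathbb E\sum w_tg_t\ge\mathbb E\sum\omega_tb_t,\qquad\qquad \mathbb E\sum\kappa_tb_t\ge\tfrac12\,\mathbb E\sum\kappa_t^2.
$$

**Proof.** Index tokens by their position in the round. On $\{I\ge i\}$, let $\hat g_i$ and $\hat b_i$ be the means of $g_i$ and $b_i$ given $I\ge i$ and the emitted tokens $X_{\le i}$. This conditioning does not reveal whether $X_i$ was kept or was a replacement.

Define the *debt* by $\varphi_0=\varphi_{N+1}=0$ and, for $1\le i\le N$,

$$
\varphi_i=\ln\max\Big(1,\ \frac{q_{i,X_i}}{c_{i-1}\,p_{i,X_i}}\Big).
$$

Then $\varphi_i=\ln(1/c_i)$ for $i<I$, and $\varphi_I=0$.

*Step 1: one token.* We show that

$$
\hat g_i\ge0,\qquad \hat g_i\ge\hat b_i+\varphi_{i-1}-\varphi_i. \tag{11}
$$

Write $c=c_{i-1}$, and write $p,q$ for the two probabilities of $X_i$. A lane of length $a\cdot\mathrm{Exp}(1)$ has mean score $\ln(1/a)$. There are three cases.

- *Bonus token.* Here $\pi=cp$, so $\hat g_i=\ln(1/(cp))$, and (11) holds.
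- *$cp\le q$.* The token is a kept draft, so $\hat g_i=\ln(1/q)$. Also $\varphi_{i-1}-\varphi_i=\ln(p/q)$, and (11) holds.
- *$cp>q$.* By (5), the token is kept with probability $a=q/(cp)<1$ and is a replacement otherwise.

For the third case, note that $a\tau+T$ has density $(e^{-s}-e^{-s/a})/(1-a)$. Therefore

$$
\mathbb E\ln(a\tau+T)+\gamma=\frac{a\ln(1/a)}{1-a},
$$

with value 0 at $a=0$. We have $q=acp\le ac\sigma$ and $\pi\le c\sigma$. By (2), the lane length of a replacement is thus at most $c\sigma(a\tau+T)$. Its mean score, given $(d,I,y)$, is at least

$$
\ln\frac1c+b-\frac{a\ln(1/a)}{1-a}.
$$

A kept draft has mean score $\ln(1/q)=\ln(1/c)+b+\ln(1/a)$. Averaging with weights $1-a$ and $a$ cancels the last terms. So $\hat g_i\ge\ln(1/c)+\hat b_i$, which gives (11) because $\varphi_i=0$.

*Step 2: the whole round.* Let $\omega^*_i=\max_{1\le j\le i}\omega_j$. A round has at most $N+1$ tokens, so $\omega_i\le\omega^*_i\le w_i$. By (11) and summation by parts,

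$$
\sum_{i\le I}w_i\hat g_i\ \ge\ \sum_{i\le I}\omega^*_i\hat g_i\ \ge\ \sum_{i\le I}\omega^*_i\hat b_i+\sum_{i<I}(\omega^*_{i+1}-\omega^*_i)\varphi_i\ \ge\ \sum_{i\le I}\omega_i\hat b_i.
$$

The weights at $i$ depend only on the text up to $X_i$. Taking expectations gives the first claim.

*Step 3: the mean credit.* By (6), a token $v$ has credit at least $1-\max(p_v,r_v)$. If no replacement is possible at its position, take $r=p$. Next, $(r_v-p_v)_+\le r_v(1-p_v)$, and $2p_v(1-p_v)\le\kappa_i$ for each $v$. Hence

$$
\mathbb E[\,b_i\mid I\ge i,\ X_{<i}\,]\ \ge\ \kappa_i-\sum_vr_v\,p_v(1-p_v)\ \ge\ \frac{\kappa_i}2.
$$

Multiplying by $\kappa_i$ and summing gives the second claim. ∎

**Proof of Proposition 1.** For a fixed text, the $g_t$ are independent over the key. For $0\le a\le1/4$,

$$
\ln\mathbb E\,e^{ag_t}=\ln\Gamma(1-a)-\gamma a=\sum_{k\ge2}\frac{\zeta(k)}k\,a^k\le a^2.
$$

So (3) is a detector. It reads up to $N$ padding tokens. For the analysis we let the rounds continue through them, which changes neither the text nor the key.

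Since $\sum_tw_t^2\le(N+1)\sum_t\omega_t^2$, Lemma 1 gives

$$
\mathrm{Ev}\ge\frac{\lambda\,\mathcal C}2-\lambda^2(N+1)\,\mathcal C=\frac{\mathcal C}{16(N+1)}.\qquad∎
$$

### A.4 Alarms

The *greedy* token at a prefix is the drafter's most likely token, with a fixed rule for ties. Every other token has $q_v\le1/2$.

Start from a draft prefix $d_{<i}$. For $i\le j\le N$, let $\theta_j$ be the probability that the drafter leaves the greedy path at one of the positions $i,\dots,j$. Set $\theta_{i-1}=0$ and $\theta_{N+1}=1$. For a complete draft, let $\Theta_i=\theta_j$, where $j$ is its first non-greedy position from $i$ on, or $j=N+1$ if there is none.

**An alarm round.** Each prefix has one more keyed value $U$, uniform on $[0,1]$. Let $\delta=1/(N+1)$.

1. Draft with private randomness until the first position $i\le N$ whose prefix has $U\le\delta$. If there is one, the round is *armed at $i$*.
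2. Find the $j$ with $\theta_{j-1}<U/\delta\le\theta_j$. Draft greedily at positions $i,\dots,j-1$. If $j\le N$, draw $d_j$ privately from $q_j$ conditioned on being non-greedy.
3. Draw the remaining drafts and run block verification, both with private randomness.

Wherever the round is armed, the draft has the drafter's law. So $(d,I,y)$ has the law of block verification and is independent of the armed position. Each $i\le N$ is the armed position with probability $\delta(1-\delta)^{i-1}\ge\delta/3$. In that case its value satisfies $U\le\delta\,\Theta_i$.

By (6), a rare replacement has a large credit unless $F_I/D_I$ is large. The alarm can reveal it unless $\Theta_I$ is large. The next lemma shows that these two failures seldom occur together.

**Lemma 2 (Few replacements escape both signals).** *In a round of block verification, let $M$ be the expected number of kept drafts of target probability at most $3/4$. For $0<\varepsilon\le1/8$,*

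$$
\mathbb P\big(I\le N,\ \ F_I>D_I/\varepsilon^2,\ \ \Theta_I>\varepsilon\big)\le2\varepsilon M.
$$

**Proof.** Call these outcomes *bad*. The possible prefixes $d_{<i}$ with $i\le N$ are the nodes of a tree. Linking each node to its greedy child splits this tree into disjoint chains, as in a heavy-path decomposition. It suffices to prove the bound for the stops and the kept drafts at the nodes of one chain.

Index the nodes of the chain by position. Let $Q_k$ be the probability that the draft reaches node $k$, and $Q_{N+1}$ the probability that it follows the chain to the end. Along the chain, $D_k$ and $h_k$ are fixed numbers.

Call node $i$ *critical* if a bad outcome stops there with positive probability. Then $0<D_i<\varepsilon^2$.

*Step 1: an interval for each critical node.* Let $j(i)$ be the first $j\in[i,N]$ with $Q_{j+1}<(1-\varepsilon)Q_i$.

This index exists. Otherwise a draft through node $i$ with $\Theta_i>\varepsilon$ would be greedy to the end, which has conditional probability at least $1-\varepsilon$. That draft would satisfy $D_i\ge(1-\varepsilon)F_i$, so it could not be bad.

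Every bad draft that stops at $i$ reaches node $j(i)$, because an earlier exit has $\Theta_i\le\varepsilon$. Also, $j(i)$ is nondecreasing in $i$.

*Step 2: the interval contains many kept drafts.* Fix a critical node $i$. For $i\le k\le j(i)$, let $W_k=\prod_{i<l\le k}(1-h_l)$. Every draft through node $k$ has $F_i=W_kF_k$. Applying this to a bad draft gives $W_k>D_i/\varepsilon^2$.

Let $\mathcal A_k$ be disjoint events, determined by the draft, such that $\mathcal A_k$ implies reaching node $k$. The mean of $F_i$ given node $i$ is $D_i$, so

$$
Q_iD_i\ge\sum_kW_k\,\mathbb E[F_k\mathbf 1_{\mathcal A_k}].
$$

Since $F_k=\mathbb P(I\le k\mid d)$, it follows that

$$
\sum_k\mathbb P(\mathcal A_k,\ I\le k)\le\varepsilon^2Q_i. \tag{12}
$$

Let $k^*$ be the first node in $[i,j(i)]$ where some non-greedy token has target probability above $3/4$, with $k^*=\infty$ if there is none. For $k<k^*$ in the interval, let $\mathcal A_k$ be the event that the draft leaves the chain at node $k$.

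If $k^*$ is finite, let $\mathcal A_{k^*}$ be the event that the draft reaches node $k^*$. At that node $\mathrm{TV}(p,q)>1/4$, so (4) gives $\mathbb P(\mathcal A_{k^*})\le4\,\mathbb P(\mathcal A_{k^*},\,I\le k^*)$.

In both cases, the events have total probability above $\varepsilon Q_i$. By (12),

$$
\sum_{k<k^*}\mathbb P(\mathcal A_k,\ I>k)\ \ge\ (\varepsilon-4\varepsilon^2)Q_i\ \ge\ \frac{\varepsilon Q_i}2.
$$

On each event in this sum, the round keeps a draft of target probability at most $3/4$. So the nodes of $[i,j(i)]$ contribute at least $\varepsilon Q_i/2$ to $M$.

*Step 3: covering the chain.* Let $i$ be the first critical node, and let $i'$ be the last critical node in $[i,j(i)]$. A bad outcome that stops at $k\in[i,i']$ has a draft that reaches node $j(k)\ge j(i)\ge i'$. It also has $I\le i'$. Together, these outcomes have probability at most

$$
Q_{i'}D_{i'}\le\varepsilon^2Q_i.
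$$

By Step 2, this is at most $2\varepsilon$ times the contribution of $[i,j(i)]$ to $M$. Repeat from the first critical node after $j(i)$. The resulting intervals are disjoint and cover all critical nodes, so summing proves the lemma. ∎

### A.5 The matching bound

**Proof of Theorem 2.** In the first scheme, each round tosses a private fair coin. It then runs either the residual race with $\rho=1$ or an alarm round. Both have the law of block verification, so the scheme is distortion-free. Set

$$
C=40e^{80},\qquad \mu=\frac1{20480\,C^2},\qquad \nu=16C\mu.
$$

*Step 1: the detector.* Let $\ell_t=-\ln p^{(t)}_{X_t}$, so that $\mathbb E\sum_t\ell_t=H$. Call $X_t$ *rare* if $40\le\ell_t<\infty$, and set $\varepsilon_t=e^{-\lfloor\ell_t\rfloor/4}$.

Use (3) with $\lambda=\nu\delta$, where $\omega_t=1$ at rare tokens and $\omega_t=\kappa_t$ elsewhere. For each rare token, multiply $e$ by

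$$
\frac{\exp\big(\mu\ell_t\,\mathbf 1\{U_t\le\delta\varepsilon_t\}\big)}{1+\delta\varepsilon_t(e^{\mu\ell_t}-1)}, \tag{13}
$$

where $U_t$ is the alarm value of the prefix $X_{<t}$. For a fixed text, all the factors are independent and have mean at most 1. So the product is a detector.

*Step 2: three kinds of rare token.* A rare token is:

- *credited* if it is a kept draft, a bonus token, or a replacement with $F_I\le D_I/\varepsilon_t^2$;
- *alarmed* if it is not credited and $\Theta_I\le\varepsilon_t$;
- *missed* otherwise.

These classes depend on $(d,I,y)$ and not on the coin. Let $H_{\rm c}$, $H_{\rm a}$ and $H_{\rm m}$ be the expected sums of $\ell_t$ over the three classes.

The text has in expectation at most $H/\ln(4/3)$ tokens of probability at most $3/4$. Apply Lemma 2 to every round and every value $k=\lfloor\ell_t\rfloor$:

$$
H_{\rm m}\le\sum_{k\ge40}2(k+1)e^{-k/4}\,\frac H{\ln(4/3)}\le\frac{0.02\,H}{\ln(4/3)}\le\frac H{12}.
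$$

Next we bound the entropy of tokens that are not rare. If $\max_vp_v\le1-e^{-40}$ at a position, then $\kappa\ge e^{-40}$, and these tokens contribute at most $40\le C\kappa^2$ to its entropy. Otherwise only the top token is not rare. It contributes at most $1-\max_vp_v$, which is at most the contribution of the rare tokens. Hence $H\le C\,\mathcal C+2(H_{\rm c}+H_{\rm a}+H_{\rm m})$, and

$$
H_{\rm a}\ge\frac{5H}{12}-\frac{C\,\mathcal C}2-H_{\rm c}. \tag{14}
$$

*Step 3: evidence from the races.* By (6), a credited replacement of probability $p$ has $\pi/c\le p/\varepsilon_t^2\le\sqrt p$. So every credited token has $b_t\ge\ell_t/2$. We use only $b_t\ge\ell_t/4$.

Alarm rounds read no lane lengths, so their scores have mean zero given the text. Also $\omega_t\ge\frac12(\kappa_t+\mathbf 1\{X_t\text{ is rare}\})$. Lemma 1 therefore gives

$$
\mathbb E\sum_tw_tg_t\ \ge\ \frac12\,\mathbb E\sum_t\omega_tb_t\ \ge\ \frac{\mathcal C+H_{\rm c}}{16}.
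$$

Since $\kappa_t$ is at most the entropy of $p^{(t)}$, we have $\mathbb E\sum_t\omega_t^2\le2H$. So (3) contributes at least

$$
\delta\Big[\frac\nu{16}(\mathcal C+H_{\rm c})-2\nu^2H\Big]=\delta\mu\Big[C(\mathcal C+H_{\rm c})-\frac H{40}\Big]. \tag{15}
$$

*Step 4: evidence from the alarms.* Given $(d,I,y)$ with $I\le N$, the round is an alarm round armed at $I$ with probability at least $\delta/6$. For an alarmed token, the indicator in (13) is then 1. So the numerators contribute at least $\delta\mu H_{\rm a}/6$.

The logarithm of a denominator is at most

$$
\delta\mu\ell_t\,\varepsilon_te^{\mu\ell_t}\le\delta\mu\ell_t\,e^{1/4-\ell_t/8}\le\frac{\delta\mu\ell_t}{100}.
$$

By (14), the factors (13) contribute at least

$$
\delta\mu\Big[\frac{H_{\rm a}}6-\frac H{100}\Big]\ge\delta\mu\Big[\frac H{20}-C(\mathcal C+H_{\rm c})\Big]. \tag{16}
$$

Adding (15) and (16) gives $\mathrm{Ev}\ge\delta\mu H/40$. This proves (i) with $c_\star=\mu/40$.

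*Step 5: token-level verification.* The second scheme tosses a separate coin at each position. In alarm mode, it drafts and verifies that position as an alarm round with one draft and $\delta=1$. A bonus token is sampled privately in alarm mode, and by a plain keyed race in race mode.

At a draft position in race mode, a keyed race gives the draft $d$ and the time $\tau$. Let $\alpha=\min(1,p_d/q_d)$, and let $r$ be the normalisation of $(p-q)_+$. A second race has one lane for keeping $d$, of length $\tau$ and speed $\alpha$. Each $v\ne d$ runs its leftover at speed $(1-\alpha)r_v$. Given $d$, these lengths are i.i.d. $\mathrm{Exp}(1)$ and the speeds sum to 1. So the outcome has the law of token-level verification. It reads only this position's values, which leaves those of later positions fresh.

Let $T$ be the winning time of the second race. A kept draft has lane length $\min(p_d,q_d)\,T$. A replacement $v$ has lane length

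$$
q_v\tau'+\pi'_vT,\qquad \pi'_v=\alpha q_v+(1-\alpha)r_v,
$$

where the leftover $\tau'=\tau-\alpha T$ is $\mathrm{Exp}(1)$ and independent of $T$.

Give a replacement the credit $\ln(1/\sigma)$ with $\sigma=\max(p_v,\pi'_v)$. If $p_v\le q_v$, then $\hat g=\ln(1/p_v)=\hat b$. If $p_v>q_v$, the third case in the proof of Lemma 1, with $c=1$, gives $\hat g\ge\hat b$. There is no debt, so the first claim of Lemma 1 holds with $w_t=\omega_t$. Its second claim holds because $\sigma\le\max(p_v,r_v)$.

Classify rare tokens as in Step 2, treating each verified position as a round of block verification with one draft. Lemma 2 applies to each such position. A credited replacement has $(1-\alpha)r_v\le\sqrt{p_v}$ by (6). Hence $\sigma\le2\sqrt{p_v}$ and $b_t\ge\ell_t/4$.

Steps 1–4 now apply with $w_t=\omega_t$ and $\delta=1$. They give $\mathrm{Ev}\ge c_\star H$, which proves (ii). ∎
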